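# A Short Proof of the Rates of Convergence for Hierarchical Interaction Models

Claude

*Autonomous unpublished manuscript*

***Abstract*— Kohler and Krzyżak showed that least squares estimates based on sigmoidal neural networks or on polynomial splines converge, up to a logarithmic factor, at the rate $n^{-2p/(2p+d^*)}$ if the regression function is composed of smooth functions of $d^*$ variables. We give a short and elementary proof of both results, for the same estimates and without additional assumptions. The main observation is that the integer translates of the mixed difference of a single second-layer neuron form a local, signed partition of unity, up to normalization and a negligible modification. Hence the networks approximate uniformly, and no exceptional sets, shifted grids or multiplication networks are needed. The statistical part rests on one exponential moment bound.**

***Index Terms*— Curse of dimensionality, hierarchical interaction models, least squares, neural networks, partition of unity, rate of convergence.**

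## I. Introduction

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be independent and identically distributed in $\mathbb R^d\times\mathbb R$ with $\mathbf EY^2<\infty$. The task of nonparametric regression is to recover $m(x)=\mathbf E\{Y|X=x\}$ from the first $n$ observations. The quality of a candidate $f$ is measured by its $L_2$ error

$$D(f)=\int|f(x)-m(x)|^2\,\mathbf P_X(dx)=\mathbf E|Y-f(X)|^2-\mathbf E|Y-m(X)|^2. \tag{1}$$

We consider least squares estimates

$$m_n=\arg\min_{h\in\mathcal H_n}\frac1n\sum_{i=1}^n|Y_i-h(X_i)|^2. \tag{2}$$

The spaces $\mathcal H_n$ below are continuously parameterized by compact sets, so the minimum is attained. As usual, the minimizer is chosen measurably.

For regression functions of smoothness $p$ the best possible rate is $n^{-2p/(2p+d)}$ (Stone [20]), which deteriorates quickly as $d$ grows. Faster rates require structure, as in additive models (Stone [21]), interaction models (Stone [22]) or projection pursuit (Friedman and Stuetzle [8]). Kohler and Krzyżak [11] unified these in models built by repeated composition of functions of $d^*$ variables. They obtained the rate $n^{-2p/(2p+d^*)}$, up to a logarithmic factor, for a spline estimate and for a neural network estimate.

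Their proof for neural networks starts from an approximation of indicator functions of polytopes due to Mhaskar [17], which fails near the faces of the polytopes. The grid is therefore shifted until the failure set has small measure. These exceptional sets then have to be followed through all levels of the model, and the network has to be bounded on them. The estimation error is handled by adapting empirical process arguments of Györfi *et al.* [9] and Bagirov *et al.* [1].

Later proofs reach higher smoothness, but they change the networks or restrict the activation function. Bauer and Kohler [3] assume a sufficiently differentiable activation function and again use exceptional sets. Schmidt-Hieber [19], Kohler and Langer [12], and Nagler and Langer [18] work with deep ReLU networks. For smooth activation functions, Langer [13] and Liu *et al.* [15] obtain uniform approximation by gluing networks on $2^d$ shifted partitions with the help of multiplication networks.

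Uniform approximation with two hidden layers also has a long history, see, e.g., Ito [10]. Building on Chui *et al.* [6], Lin [14] obtains the order needed here, but with the discontinuous Heaviside function in the first layer and with twice as many first-layer neurons as [11] allows.

In this paper we prove both theorems of [11] directly. Our approximating network has the same form as the one in [11], where the outer weights are mixed differences of the target function. The new step is to move these differences from the function to the neurons. The network then becomes a local weighted mean of function values, with bounded weights of either sign. Such a mean is accurate at every point, whatever the neurons do in their transition regions. So the polytope lemma, the shifting of grids and the exceptional sets all disappear, and no gluing takes their place. The proof for neural networks uses no cited result. The proof for splines uses only textbook properties of B-splines.

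The remaining ideas are known, and we supply short proofs.

- The neuron that detects an orthant comes from [17] and [11].
- Networks in the form of local means go back to Cardaliaguet and Euvrard [5]. Costarelli and Spigler [7] use products of univariate differences of sigmoids as kernels; such products are not available in the networks considered here.
- Combining uniform approximation with supremum norm covers is the scheme of [19].
- Exponential bounds over a finite set of networks go back to Barron [2].
- The spline approximant is a classical quasi-interpolant, cf. Lyche and Schumaker [16].

### A. Notation

We abbreviate $r=d^*$ and write $S$ for the support of $X$. A vector $x$ has components $x^{(j)}$, Euclidean norm $\|x\|$ and maximum norm $\|x\|_\infty$. The $j$-th unit vector is $e_j$, and $\mathbf 1=(1,\dots,1)^T$. We set $\|f\|_{\infty,A}=\sup_{x\in A}|f(x)|$ and $T_\beta y=\max\{-\beta,\min\{y,\beta\}\}$. The letter $c$ denotes positive constants that may change from one occurrence to the next and depend neither on $n$ nor on the network size $N$.

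Section II defines the models, Sections III and IV state the results for splines and for neural networks, and Section V proves them.

## II. Hierarchical Interaction Models

We recall the models of [11].

**Definition 1:** Let $r\in\{1,\dots,d\}$ and $m:\mathbb R^d\to\mathbb R$.

**a)** The function $m$ satisfies a *generalized hierarchical interaction model of order $r$ and level $0$* if
$$m(x)=f(a_1^Tx,\dots,a_r^Tx)$$
with $a_1,\dots,a_r\in\mathbb R^d$ and $f:\mathbb R^r\to\mathbb R$.

**b)** It satisfies such a model of *level $l+1$* if
$$m(x)=\sum_{k=1}^Kg_k\big(f_{1,k}(x),\dots,f_{r,k}(x)\big),$$
where $g_k:\mathbb R^r\to\mathbb R$ and each $f_{j,k}$ satisfies such a model of order $r$ and level $l$.

**c)** The word "generalized" is dropped if $K=1$ in every use of b) and if, in every use of a), the $a_j$ are distinct members of $\{e_1,\dots,e_d\}$.

We call the finitely many $r$-variate functions $f$ and $g_k$ in this recursion the *components* of the model.

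**Definition 2:** Write $p=q+s$ with $q\in\mathbb N_0$ and $s\in(0,1]$. A function is *$(p,C)$-smooth* if it has partial derivatives up to order $q$ and each derivative $\varphi$ of order $q$ satisfies $|\varphi(x)-\varphi(z)|\le C\|x-z\|^s$ for all $x,z$. A model is $(p,C)$-smooth if its components are.

Our only assumption on the distribution, apart from the model for $m$, is

$$S\text{ is bounded}\quad\text{and}\quad\mathbf E\exp(c_1Y^2)<\infty\ \text{ for some }c_1>0. \tag{3}$$

## III. Estimates Based on Polynomial Splines

Let $B$ be the B-spline of degree $M\ge1$ with knots $0,1,\dots,M+1$. We use the following standard facts (de Boor [4, Chs. IX and X]).

**(B1)** $B$ is nonnegative, vanishes outside $[0,M+1]$, has Lipschitz constant at most $1$, and satisfies $\sum_{k\in\mathbb Z}B(\cdot-k)=1$.

**(B2)** Every polynomial $q$ of degree at most $M$ has exactly one expansion $q=\sum_{k\in\mathbb Z}\ell_k(q)B(\cdot-k)$.

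For $K_n\in\mathbb N$ put $\delta_n=\log(n)/K_n$ and
$$B_k(z)=\prod_{j=1}^rB\big(z^{(j)}/\delta_n-k^{(j)}\big)\qquad(k\in\mathbb Z^r).$$
Let $\mathcal S_n$ consist of all sums $\sum_ka_kB_k$ such that
$$|a_k|\le\log n,\qquad|a_k-a_{k-e_j}|\le\frac{\delta_n\log n}{\sqrt r}\quad(j=1,\dots,r),$$
and $a_k=0$ unless the support of $B_k$ meets $(-\log n,\log n)^r$. At most $(2K_n+M)^r$ coefficients can be nonzero. Given a hierarchical interaction model for $m$, let $\mathcal H_n$ be the set of all functions obtained by replacing each component by an element of $\mathcal S_n$.

**Theorem 1** ([11, Th. 1]): *Assume (3), and let $m$ satisfy a $(p,C)$-smooth hierarchical interaction model of order $r$ and level $l$, where $p\in\mathbb N$. Define $m_n$ by (2) with the above space, with $M\ge p$ and $K_n=\lceil n^{1/(2p+r)}\rceil$. Then, for all large $n$,*
$$\mathbf E\int|m_n(x)-m(x)|^2\,\mathbf P_X(dx)\le c\,(\log n)^{\max\{3,2p\}}\,n^{-2p/(2p+r)}.$$

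## IV. Estimates Based on Neural Networks

Let $\sigma:\mathbb R\to[0,1]$ be Lipschitz continuous with

$$|\sigma(y)-1_{\{y>0\}}|\le1/|y|\qquad(y\ne0). \tag{4}$$

Denote by $\mathcal F_{N,d,\alpha}$ the set of all networks

$$t(x)=w_0+\sum_{i=1}^{N^r}w_i\,\sigma\Bigg(b_{i,0}+\sum_{j=1}^rb_{i,j}\,\sigma\Big(a_{i,j,0}+\sum_{k=1}^da_{i,j,k}x^{(k)}\Big)\Bigg) \tag{5}$$

on $\mathbb R^d$ whose weights lie in $[-\alpha,\alpha]$. The class $\mathcal F_{N,r,\alpha}$ is defined in the same way on $\mathbb R^r$. The hierarchical networks of [11] are given by $\mathcal H^{(0)}=\mathcal F_{N,d,\alpha}$ and

$$\mathcal H^{(l+1)}=\Bigg\{\sum_{k=1}^{K_{\max}}t_k(h_{1,k},\dots,h_{r,k})\ :\ t_k\in\mathcal F_{N,r,\alpha},\ h_{j,k}\in\mathcal H^{(l)}\Bigg\}.$$

**Theorem 2** ([11, Th. 2]): *Assume (3), and let $m$ satisfy a $(p,C)$-smooth generalized hierarchical interaction model of order $r$ and level $l$, where $0<p\le1$. Suppose that in every use of Definition 1 b) the functions $g_k$ are Lipschitz continuous and $K\le K_{\max}$. Define $m_n$ by (2) with $\mathcal H_n=\mathcal H^{(l)}$,*
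$$N=K_n=\Big\lceil(n/\log n)^{1/(2p+r)}\Big\rceil\quad\text{and}\quad\alpha=n^4.$$
*Then, for every fixed $c_0>0$ and all $n\ge2$,*
$$\mathbf E\int|T_{c_0\log n}m_n(x)-m(x)|^2\,\mathbf P_X(dx)\le c\,(\log n)^3\,n^{-2p/(2p+r)}.$$

**Remark 1:** In [11] the function $\sigma$ is also required to be nondecreasing. We do not need this. Our proof also applies unchanged to any weight bound $\alpha\in[n^2,n^4]$.

## V. Proofs

### A. A General Result on Least Squares Estimates

We say that the spaces $\mathcal H_n$ *have $P_n$ parameters* if, for large $n$, we can write $\mathcal H_n=\{h_\theta:\theta\in\Theta_n\}$ with $\Theta_n\subseteq[-n^4,n^4]^{P_n}$ and

$$\|h_\theta-h_{\theta'}\|_{\infty,S}\le n^c\,\|\theta-\theta'\|_\infty\qquad(\theta,\theta'\in\Theta_n). \tag{6}$$

**Lemma 1:** *Assume (3), let $m$ be bounded on $S$, and let $\mathcal H_n$ have $P_n\ge1$ parameters. Suppose that there are $h_n\in\mathcal H_n$ with $\|h_n-m\|_{\infty,S}\le\epsilon_n\to0$. Then, for every $c_0>0$ and all large $n$,*
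$$\mathbf ED(T_{c_0\log n}m_n)\le2\epsilon_n^2+c\,\frac{P_n(\log n)^3}n.$$

*Proof:* Put $\beta=c_0\log n$, $\hat m=T_\beta m_n$ and $\tau=4\,\mathbf E\{Y^21_{\{|Y|>\beta\}}\}$. By (3) we have $\tau\le c\exp(-c_1\beta^2/2)$. Take $n$ so large that $\tau\le n^{-2}$ and $|m|,|h_n|\le\beta$ on $S$.

For measurable $f:S\to[-\beta,\beta]$ let
$$Z(f)=\big(|Y-f(X)|^2-|Y-m(X)|^2\big)\,1_{\{|Y|\le\beta\}},$$
and let $Z_n(f)$ be the average of its $n$ sample copies. If $|Y|>\beta$, both squares lie in $[0,4Y^2]$. So (1) gives $|\mathbf EZ(f)-D(f)|\le\tau$. Factoring the difference of squares gives $|Z(f)|\le4\beta|f(X)-m(X)|\le8\beta^2$. With $\lambda=1/(32\beta^2)$, the inequality $\exp(-v)\le1-v+v^2$ for $|v|\le1$ yields
$$\mathbf E\exp(-\lambda Z(f))\le1-\lambda(D(f)-\tau)+16\beta^2\lambda^2D(f)\le\exp\big(\lambda\tau-\lambda D(f)/2\big).$$
By independence, $V(f)=D(f)/2-Z_n(f)$ therefore satisfies

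$$\mathbf E\exp(n\lambda V(f))\le\exp(n\lambda\tau). \tag{7}$$

Cover $[-n^4,n^4]^{P_n}$ by a grid of cubes of side $n^{-c-1}$, with $c$ from (6), and pick one $\theta\in\Theta_n$ from each cube that meets $\Theta_n$. The corresponding functions $T_\beta h_\theta$ form a set $\mathcal G$ with $\log|\mathcal G|\le cP_n\log n$, and one of them is within $1/n$ of $\hat m$ on $S$. Changing $f$ by at most $1/n$ changes each of $D(f)$ and $Z_n(f)$ by at most $4\beta/n$. Hence Jensen's inequality and (7) give

$$\mathbf EV(\hat m)\le\frac{6\beta}n+\frac1{n\lambda}\log\sum_{f\in\mathcal G}\mathbf E\exp(n\lambda V(f))\le\frac{6\beta+32\beta^2\log|\mathcal G|}n+\tau. \tag{8}$$

If all $|Y_i|\le\beta$, truncation does not increase any residual, so (2) implies $Z_n(\hat m)\le Z_n(h_n)$. In any case $Z_n(\hat m)\le Z_n(h_n)+4\beta^2$. Thus

$$\mathbf EZ_n(\hat m)\le\mathbf EZ(h_n)+4\beta^2n\,\mathbf P\{|Y|>\beta\}\le\epsilon_n^2+(n+1)\tau. \tag{9}$$

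The left-hand sides of (8) and (9) add up to $\mathbf ED(\hat m)/2$. □

**Lemma 2:** *The spaces in Theorems 1 and 2 have $P_n\le cK_n^r$ parameters.*

*Proof:* An element of $\mathcal H_n$ is built from a fixed number of splines or networks (5). Let $\theta$ list their coefficients or weights. There are at most $cK_n^r$ of these, and they lie in $[-n^4,n^4]$.

Since $K_n^r=o(n)$, for large $n$ the value $h_\theta(x)$ is computed from the coordinates of $\theta$ and $x$ in a number of stages independent of $n$, where each quantity formed in a stage is one of the following:

- a sum of at most $n$ earlier quantities;
- a product of two earlier quantities;
- the image of an earlier quantity under $\sigma$ or under some $B(\cdot/\delta_n-k)$. These maps have values in $[0,1]$ and Lipschitz constant at most $n$.

Suppose that $\Lambda\ge n$ bounds the absolute values of all earlier quantities and their Lipschitz constants in $\theta$, uniformly in $x\in S$. Then $2\Lambda^2$ is such a bound after the next stage. We can start with $\Lambda=n^4$, so the final bound is at most $n^c$. This proves (6). □

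It remains to approximate $m$ uniformly on $S$. As in [11], we pass from one level to the next by the triangle inequality. Let $F:S\to\mathbb R^r$ be bounded, put $R=1+\sup_S\|F\|_\infty$, and let $g$ have Lipschitz constant $L$ on $[-R,R]^r$. If $\sup_S\|H-F\|_\infty\le\epsilon\le1$, then $H$ maps $S$ into this cube. So, for every $t:\mathbb R^r\to\mathbb R$,

$$\|t\circ H-g\circ F\|_{\infty,S}\le\|t-g\|_{\infty,[-R,R]^r}+L\sqrt r\,\epsilon. \tag{10}$$

All functions in our models are continuous, so the boundedness required here and in Lemma 1 holds. The next two subsections are independent of each other.

### B. Proof of Theorem 1

**Lemma 3:** *Let $p\in\mathbb N$, $M\ge p$, $R>0$ and $\delta_n\to0$, and let $f:\mathbb R^r\to\mathbb R$ be $(p,C)$-smooth. For large $n$ there is $t\in\mathcal S_n$ with $\|t-f\|_{\infty,[-R,R]^r}\le c\,\delta_n^p$.*

*Proof:* After multiplying $f$ by a smooth cutoff function equal to one on $[-R,R]^r$ and enlarging $C$, we may assume that $f$ has compact support. Then $f$ is bounded and Lipschitz continuous.

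By the uniqueness in (B2), $\ell_0$ is linear and $\ell_k(q)=\ell_0(q(\cdot+k))$. Lagrange interpolation at $0,\dots,M$ thus gives numbers $\omega_0,\dots,\omega_M$ with $\ell_k(q)=\sum_{i=0}^M\omega_i\,q(k+i)$. Consequently the linear operator
$$Qf=\sum_{k\in\mathbb Z^r}a_kB_k,\qquad a_k=\sum_{i\in\{0,\dots,M\}^r}\omega_{i^{(1)}}\cdots\omega_{i^{(r)}}\,f\big(\delta_n(k+i)\big),$$
reproduces every monomial whose exponents are at most $M$.

Fix $z$, and let $q$ be the Taylor polynomial of $f$ at $z$ of degree $p-1$. If $B_k(z)\ne0$, then $a_k$ involves only points within distance $c\delta_n$ of $z$, where $|f-q|\le c\delta_n^p$. By (B1),
$$|Qf(z)-f(z)|=|Q(f-q)(z)|\le c\,\delta_n^p.$$
Finally, $|a_k|\le c$ and $|a_k-a_{k-e_j}|\le c\delta_n$, and $a_k=0$ unless $\|\delta_nk\|\le c$. Hence $t=Qf$ belongs to $\mathcal S_n$ for large $n$. □

*Proof of Theorem 1:* Since $p\ge1$, the components of the model are Lipschitz continuous on every cube. Lemma 3, (10) and induction on the level give $h_n\in\mathcal H_n$ with $\|h_n-m\|_{\infty,S}\le c\delta_n^p$ for large $n$. By (B1) we have $|m_n|\le\log n$, so $T_{\log n}m_n=m_n$. Lemmas 1 and 2 yield
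$$\mathbf ED(m_n)\le c\Big(\frac{\log n}{K_n}\Big)^{2p}+c\,\frac{K_n^r(\log n)^3}n,$$
and inserting $K_n$ completes the proof. □

### C. Proof of Theorem 2

**Lemma 4:** *Let $0<p\le1$ and $R>0$, and let $f:\mathbb R^r\to\mathbb R$ be $(p,C)$-smooth. For every $N\ge5$ there is $t\in\mathcal F_{N,r,\alpha}$ with $\alpha=cN^{r+p+1}$ such that*
$$\|t-f\|_{\infty,[-R,R]^r}\le cN^{-p}.$$

*Proof:* Put $A=N^{r+p}$ and $b=2^{r+2}$. Let $s(v)=\sigma(Av)$ for $|v|<1$ and $s(v)=1_{\{v>0\}}$ for $|v|\ge1$. By (4),

$$|s(v)-\sigma(Av)|\le1/A\qquad\text{for all }v\in\mathbb R. \tag{11}$$

Define a neuron and its mixed difference by
$$\Phi(u)=\sigma\Bigg(b\Big(\sum_{j=1}^rs(u^{(j)})-r+\frac12\Big)\Bigg),\qquad\psi(u)=\sum_{\nu\in\{0,1\}^r}(-1)^{|\nu|}\,\Phi(u-\nu),$$
where $|\nu|$ is the number of ones in $\nu$. If $u^{(j)}\notin(-1,2)$ for some $j$, then $s(u^{(j)})=s(u^{(j)}-1)$, and the terms of $\psi(u)$ cancel in pairs. Hence

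$$|\psi|\le2^r,\qquad\psi=0\ \text{ outside }(-1,2)^r. \tag{12}$$

Let $J=\lfloor(N-1)/2\rfloor$ and $I=\{-J,\dots,J-1\}^r$. For $\|u\|_\infty\le J-1$ we have $s(u^{(j)}+J)=1$ and $s(u^{(j)}-J)=0$. Telescoping in each coordinate therefore gives

$$\sum_{k\in I}\psi(u-k)=\sum_\nu(-1)^{|\nu|}\,\Phi(u+J\mathbf 1-2J\nu)=\sum_\nu(-1)^{|\nu|}\,\sigma\big(b(\tfrac12-|\nu|)\big)=:\kappa. \tag{13}$$

The number $\kappa$ does not depend on $u$, and (4) shows that $|\kappa-1|\le2^r\cdot2/b=1/2$.

Set $\delta=R/(J-1)$, so that $R/N\le\delta\le10R/N$, and let
$$t_0(z)=\frac1\kappa\sum_{k\in I}f(\delta k)\,\psi(z/\delta-k).$$
For $z\in[-R,R]^r$ we obtain from (13)
$$|t_0(z)-f(z)|\le2\sum_{k\in I}|f(\delta k)-f(z)|\cdot|\psi(z/\delta-k)|\le2\cdot3^r\cdot2^r\cdot C(2\sqrt r\,\delta)^p\le cN^{-p}.$$
Here we used that, by (12), at most $3^r$ terms are nonzero, and each of these has $\|z-\delta k\|_\infty<2\delta$.

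Expanding $\psi$ and collecting equal translates of $\Phi$, we get
$$t_0(z)=\sum_{k\in\{-J,\dots,J\}^r}w_k\,\Phi(z/\delta-k),\qquad|w_k|\le2^{r+1}\|f\|_{\infty,[-2R,2R]^r}.$$
This sum has at most $N^r$ terms. Replacing $s$ by $\sigma(A\,\cdot)$ turns it into
$$t(z)=\sum_kw_k\,\sigma\Bigg(b\Big(\sum_{j=1}^r\sigma\Big(\frac A\delta z^{(j)}-Ak^{(j)}\Big)-r+\frac12\Big)\Bigg).$$
With unused weights set to zero, $t$ has the form (5), and its weights are at most $cAN=cN^{r+p+1}$ in absolute value. By (11) and the Lipschitz continuity of $\sigma$, we have $|t-t_0|\le cN^r/A=cN^{-p}$ everywhere. □

*Proof of Theorem 2:* Since $r+p+1<2(2p+r)$, the weights provided by Lemma 4 for $N=K_n$ are $o(n^2)$. They are therefore admissible for large $n$. We show by induction on $l$ that, for large $n$, some $h_n\in\mathcal H^{(l)}$ satisfies
$$\|h_n-m\|_{\infty,S}\le cK_n^{-p}.$$

At level $0$, apply Lemma 4 to $f$ on a cube containing $(a_1^Tx,\dots,a_r^Tx)$ for all $x\in S$, and put $h_n(x)=t(a_1^Tx,\dots,a_r^Tx)$. This substitution preserves the form (5) and increases the bound on the weights by at most a constant factor.

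At level $l+1$, write $m=\sum_{k=1}^Kg_k\circ F_k$ with $F_k=(f_{1,k},\dots,f_{r,k})$. The induction hypothesis gives $H_k\in(\mathcal H^{(l)})^r$ with $\sup_S\|H_k-F_k\|_\infty\le cK_n^{-p}\le1$. Apply Lemma 4 to $g_k$ with $R=1+\sup_S\|F_k\|_\infty$ to obtain $t_k$. By (10), the function $h_n=\sum_{k=1}^Kt_k\circ H_k$ has the required accuracy. It belongs to $\mathcal H^{(l+1)}$ because the remaining $K_{\max}-K$ summands may be taken to be zero.

Lemmas 1 and 2 now give, for large $n$,
$$\mathbf ED(T_{c_0\log n}m_n)\le cK_n^{-2p}+c\,\frac{K_n^r(\log n)^3}n\le c\,(\log n)^2\Big(\frac{\log n}n\Big)^{2p/(2p+r)},$$
which implies the asserted bound. For the finitely many remaining $n\ge2$ the error is at most $(c_0\log n+\|m\|_{\infty,S})^2$, so it suffices to enlarge $c$. □

## VI. Conclusion

The hierarchical neural networks of Kohler and Krzyżak approximate generalized hierarchical interaction models uniformly on compact sets, and not only outside a set of small measure. The reason is that the mixed difference of one neuron is localized and that the sum of its translates telescopes. As a result, the distribution of $X$ enters the approximation step only through its support. The rates for neural networks and for splines then follow from the same triangle inequality and the same exponential moment bound.
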